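# Approximate No-Regret Guarantees with Cheap Talk: Exact Nash Equilibria and Selection of Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A no-regret strategy drives the empirical distribution of play to a set that depends only on the player's own payoffs, whatever the opponents do. For conditional regret, these sets intersect in the correlated equilibria. We ask how small the intersection can be made when an arbitrarily small regret $\varepsilon$ is tolerated and each move carries a payoff-irrelevant message. The alphabet is finite and depends only on the numbers of players and moves. We construct approachable sets of conditional regret at most $\varepsilon$ whose common points induce exact Nash equilibria in every finite game. Any prescribed correlated equilibrium can be singled out in the same way, up to $\varepsilon$. For small $\varepsilon$, neither result can be obtained from convex sets or from smooth potentials. The second also fails without messages, and when zero regret is required.

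*Key words:* approachability; no regret; consistency; Nash equilibrium; correlated equilibrium; cheap talk

*MSC subject classification:* 91A26, 91A20, 91A10, 55M20

## 1. Introduction

Benaïm, Hofbauer, and Sorin [4], henceforth BHS, analyze learning in games one player at a time. Player $a$ has a closed set $K^a$ of distributions of play, determined by his own payoff function. He also has a strategy that brings the empirical distribution to $K^a$ against all opponents. If everybody uses such a strategy, play converges to

$$\bigcap_a K^a. \tag{1}$$

Nothing else about the strategies has to be known or coordinated. When $K^a$ is the set of no conditional regret, (1) is the set of correlated equilibria (Foster and Vohra [9], Hart and Mas-Colell [15], BHS, §5).

BHS end by asking about convergence to a subset of the approachable set. We take up a general form of this question: which outcomes can be forced by shrinking the sets $K^a$, if each must remain approachable by its owner alone? We allow a regret $\varepsilon>0$, and we let each player attach to his move a public message from a fixed finite alphabet. Messages are sent simultaneously with moves, so they are not a correlation device for the current stage. The results are as follows.

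(i) The sets can be chosen so that, in **every** finite game, each point of (1) induces an **exact Nash equilibrium** (Theorem 4.1). In particular, there is an uncoupled procedure, stationary in the empirical distribution of moves and messages, that has conditional regret at most $\varepsilon$ against all opponents. When everybody uses it, the empirical distribution of moves converges almost surely to the set of Nash equilibria.

(ii) Up to $\varepsilon$, the set (1) can be reduced to any prescribed correlated equilibrium (Theorem 5.1). It can also be made to achieve the best correlated equilibrium welfare, up to $\varepsilon$, in all games at once.

(iii) For small $\varepsilon$, neither statement can be obtained with convex sets, or with the smooth potentials of BHS, §3, whatever the alphabet (§6).

With messages it is easy to design *strategies* that reach an equilibrium. The players exchange payoffs, play an equilibrium, and revert to a no-regret procedure after a deviation (compare Conitzer and Sandholm [7] and Hart and Mansour [14]). This does not give a statement about (1), for two reasons.

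First, $K^a$ must contain every distribution to which the opponents can lead player $a$. The same distribution may then be explained by player 1 as a deviation of player 2, and by player 2 as a deviation of player 1. We exclude this by giving every message two spellings. A player who always avoids the spelling that has been most overcopied makes a wrong copy impossible to erase from the record.

Second, $K^a$ is closed, whereas equilibria cannot be selected continuously. We handle this by moving slowly through nested connected sets of nonzero fixed point index.

Earlier work on regret guarantees points to correlated equilibrium as their limit. Greenwald and Jafari [13] show that it is the tightest concept obtained from their class of regret notions. Arunachaleswaran et al. [1] show that, in generic two-player games, the no-swap-regret set lies in every convex approachable no-regret set.

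Procedures that do lead to Nash equilibrium rely on the specific algorithms used. Kakade and Foster [17] and Foster and Hart [8] obtain approximate equilibria in most periods from deterministic forecasts. Foster and Young [10] and Germano and Lugosi [11] use random search, the latter with almost sure convergence in generic games. These procedures need no messages, but they do not deduce equilibrium from separately approachable conditions on the empirical distribution. Obstructions for continuous dynamics are given by Hart and Mas-Colell [16] and Milionis et al. [19].

Two of our tools have close precedents. The spelling rule is related to the diagonal argument of Oakes [21] against deterministic calibration. The nested sets are a form of essential components (Kohlberg and Mertens [18]), and Brattka et al. [6] construct such sets from finite approximations of a map.

The paper proceeds as follows. Section 2 sets up the framework and §3 gives the basic protocol. Nash equilibria are treated in §4, correlated equilibria in §5, and the impossibility results in §6. Section 7 removes the messages, at the price of an approximation, for Lipschitz games whose move sets have no isolated points.

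## 2. General framework and previous results

### 2.1. Guarantees

There are $N\ge2$ players. Player $a$ has a finite set of *moves* $S^a$ and a payoff function $U^a\colon S=\prod_bS^b\to[0,1]$. An *action* is a move together with a message from a finite set $M$. Put

$$\hat S^a=S^a\times M,\qquad X^a=\Delta(\hat S^a),\qquad Y^a=\Delta(\hat S^{-a}),\qquad Z=\Delta(\hat S).$$

The marginal of $z\in Z$ on $S$ is $\pi z$. We identify $\Sigma=\prod_a\Delta(S^a)$ with the product distributions on $S$, and write $\mathrm{NE}(U)\subset\Sigma$ for the set of Nash equilibria. Unless stated otherwise, $\|\cdot\|$ is the $\ell^1$ norm.

The *conditional regret* of player $a$ at a nonnegative measure $\zeta$ on $\hat S$ or $S$ is

$$r^a(\zeta)=\max_{\varphi\colon S^a\to S^a}\int\big[U^a(\varphi(s^a),s^{-a})-U^a(s)\big]\,d\zeta .$$

This is the conditional evaluation of BHS, §6.5. It is nonnegative, positively homogeneous, subadditive, and 1-Lipschitz. It vanishes at $x\otimes y$ when all moves charged by $x$ are best replies to $y$. The correlated equilibria are the common zeros of the $r^a$ in $\Delta(S)$.

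The game is repeated with observed actions, and $\bar z_n\in Z$ is the empirical distribution of the first $n$ action profiles.

**Definition 2.1.** A closed set $K\subset Z$ is *approachable* by $a$ if he has a strategy such that $d(\bar z_n,K)\to0$ a.s. against every strategy of the others, correlated or not. It is an *$\varepsilon$-guarantee* for $a$ if, in addition, $r^a\le\varepsilon$ on $K$.

If each $K^a$ is approachable by $a$, then (1) is nonempty. Indeed, it contains the accumulation points of $\bar z_n$ when every player approaches his set.

We use Blackwell's theorem [5] in the following form (see also Perchet [22, Theorem 1.1]).

**Property 1.** *Let $K\subset Z$ be nonempty and closed. Assume that for each $z\in Z$ there are a Euclidean nearest point $z'\in K$ and an $x(z)\in X^a$ with*

$$\langle z-z',\,x(z)\otimes y-z'\rangle\le0\qquad\forall y\in Y^a. \tag{2}$$

*Then playing $x(\bar z_n)$ at stage $n+1$ approaches $K$, after any initial history. Moreover, $\mathsf E\,d(\bar z_n,K)=O(n^{-1/2})$, uniformly in the opponents' strategy.*

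### 2.2. Announced mixed actions

Consider an auxiliary deterministic game in which the opponents reveal their mixed action first. A *rule* for player $a$ assigns an $x_n\in X^a$ to every finite sequence $y_1,\dots,y_n$ in $Y^a$. Such a *play* has cumulative outcome

$$\zeta_n=\sum_{m\le n}x_m\otimes y_m .$$

The *limit set* of the rule consists of all limits $z$ of $\zeta_n/n$ along sequences of plays whose lengths $n$ tend to infinity. We say that such a sequence *generates* $z$. Its plays need not extend one another. The limit set is nonempty and closed.

The next lemma is a discrete form of the link between approachability and viability (Spinat [23], As Soulaimani et al. [2]).

**Lemma 2.2.** *The limit set $K$ of any rule satisfies the assumption of Property 1. Hence it is approachable in the original game.*

*Proof.* Let $z'\in K$ be nearest to $z$, and fix $y\in Y^a$ and $\alpha>0$. In a sequence generating $z'$, prolong each play of length $n$ by $\lfloor\alpha n\rfloor$ stages of $y$. Passing to a subsequence gives $x_\alpha\in X^a$ with

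$$z'+\frac{\alpha}{1+\alpha}(x_\alpha\otimes y-z')\in K.$$

This point is no closer to $z$ than $z'$ is, so $\langle z-z',x_\alpha\otimes y-z'\rangle\le\alpha$. Letting $\alpha\to0$ yields $\min_x\langle z-z',x\otimes y-z'\rangle\le0$ for every $y$. The minimax theorem gives (2). □

A point of (1) is thus generated in $N$ ways, by plays that are a priori unrelated. Information passes from one player's plays to another's only through the point itself.

## 3. Consistency and agreement

### 3.1. The protocol

Each player $b$ has a finite set $\Omega^b$ of *statuses*. Each status has an *index* in $\{0,1,2\}$ and is *active* if its index is not $0$. A *word* of $b$ is a status with one of two spellings, that is, an element of $W^b=\Omega^b\times\{+,-\}$. Player $b$ also has a finite set $B^b$ of *signals*. The message set is

$$M=\prod_b(W^b\times B^b).$$

The message of player $a$ is written $(w^{ab},v^{ab})_b$. The entries $w^{aa}$ and $v^{aa}$ are his own word and signal. The other entries are his *copies* of the words and signals of the others. Let $q^{ab}$ be the status in $w^{ab}$, and $c^{ab}$ its index.

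Let $A^a$ be the event that all $N$ statuses in the message of $a$ are active. Its two parts $A^a_j=A^a\cap\{c^{aa}=j\}$, $j=1,2$, are the *accounts* of player $a$. For $b\ne a$ and $w\in W^a$, define along a play of $a$

$$e_n(b,w)=\zeta_n(w^{ba}=w)-\zeta_n(w^{aa}=w),\qquad H_n=\max_{b,w}e_n(b,w).$$

**Definition 3.1.** A rule for player $a$ *follows the protocol* if it behaves as follows at stage $n$. The draws in (a) and (b) are all independent.

(a) *Copies.* For $b\ne a$, he draws $w^{ab}$ and $v^{ab}$ from the laws of $w^{bb}$ and $v^{bb}$ under $y_n$.

(b) *Signal.* He draws $v^{aa}$ from a law to be specified.

(c) *Word.* His status is determined by the previous stages, and its index is given by (e). He takes a maximizer $(b^*,w^*)$ of $e_{n-1}$ and spells his status so that $w^{aa}\ne w^*$.

(d) *Move.* If his message is in $A^a$, he draws his move from a *prescribed* mixed move, to be specified. Otherwise he plays a best reply to $y_n$.

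(e) *Index.* He has a current account $j$, initially $1$. His index is $0$ during *pauses* and $j$ otherwise. At the end of stage $n$, unless stage $n+1$ already belongs to a pause, he tests whether

$$r^a(\zeta_n|_{A^a_j})>\varepsilon n/2,$$

where the bar denotes restriction. If so, $n$ is an *alarm*: stages $n+1,\dots,2n$ form a pause, and the current account becomes $3-j$.

**Hypothesis 3.2.** *For every $\gamma\in(0,1)$, the number of changes of own status between stages $\gamma n$ and $n$ is bounded, uniformly in $n$ and in the play.*

Successive alarms satisfy $n_{k+1}\ge2n_k$, so the changes of index always satisfy such a bound.

### 3.2. Properties of the limit sets

In this subsection, every player has a rule that follows the protocol and satisfies Hypothesis 3.2. Its limit set is $K^a$.

**Lemma 3.3.** *$K^a$ is an $\varepsilon$-guarantee. Moreover, every $z\in K^a$ satisfies*

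$$z(c^{aa}=0)\le\frac8\varepsilon\max_{j=1,2}\Big[r^a(z|_{A^a_j})-\frac\varepsilon4z(A^a_j)\Big]^+. \tag{3}$$

*Proof.* Account $j$ receives mass at stage $n+1$ only if its regret after stage $n$ is at most $\varepsilon n/2$. Hence $r^a(\zeta_n|_{A^a_j})\le\varepsilon n/2+1$ for all $n$. Outside $A^a$ only best replies are played. By subadditivity, $r^a(\zeta_n)\le\varepsilon n+2$. With Lemma 2.2, this proves the first assertion.

For (3), let $P_n$ be the number of pause stages up to $n$. If $P_n>0$, let $n_k<n$ be the last alarm and $j$ the account that caused it. Then $P_n\le\sum_{i\le k}n_i\le2n_k$. Account $j$ has received no mass since stage $n_k$. So its mass is at most $n_k$, and its regret exceeds $\varepsilon n_k/2$. Therefore

$$r^a(\zeta_n|_{A^a_j})-\frac\varepsilon4\zeta_n(A^a_j)\ge\frac{\varepsilon n_k}4\ge\frac\varepsilon8P_n .$$

Divide by $n$ and pass to the limit. □

The next lemma is the main step. A player can ensure only that his copies have the right frequencies. In the intersection they are nevertheless correct with probability one.

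**Lemma 3.4.** *If $z\in\bigcap_aK^a$, then $z(q^{ba}=q^{aa})=1$ for all $a,b$.*

*Proof.* Fix $a$ and consider a play of his rule. Since $\sum_we_m(b,w)=0$, one has $H_m\ge0$ and

$$\Big|\sum_{w\in W'}e_m(b,w)\Big|\le|W^a|\,H_m\qquad\text{for all }W'\subset W^a. \tag{4}$$

By (c), the entry of $e_{m-1}$ selected as maximal does not decrease at stage $m$. Thus $H_m$ is nondecreasing.

Suppose that the status of $a$ equals $q$ at all stages in $(m',m'']$, with $m''\le n$. Let $W'$ be the set of words whose status is not $q$. None of them is used by $a$ at these stages, so (4) gives

$$\sum_{m'<m\le m''}y_m(q^{ba}\ne q)=\sum_{w\in W'}\big[e_{m''}(b,w)-e_{m'}(b,w)\big]\le2|W^a|H_n .$$

By Hypothesis 3.2, for each $\gamma$ there is a constant $C_\gamma$ such that

$$\zeta_n(q^{ba}\ne q^{aa})\le\gamma n+1+C_\gamma H_n. \tag{5}$$

Now take a sequence of plays of $a$ generating $z$. For each $b\neq a$, the point $z$ also lies in $K^b$. Clause (a) for player $b$ therefore gives $z(w^{ba}=w)=z(w^{aa}=w)$ for all $w$. Hence $H_n/n\to0$ along the sequence. By (5), $z(q^{ba}\ne q^{aa})\le\gamma$ for every $\gamma>0$. □

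**Lemma 3.5.** *Let $z\in K^a$ and $b\ne a$. Assume that $v^{ab}$ and $v^{bb}$ are independent under $z$. Let $\nu$ be the law of $v^{bb}$ under $z$, and $\nu_m$ its law under $y_m$. Then, along every sequence of plays of $a$ generating $z$,*

$$\frac1n\sum_{m\le n}\|\nu_m-\nu\|\to0 .$$

*Proof.* Fix $v\in B^b$. By (a), the mean of $\nu_m(v)$ tends to both $z(v^{bb}=v)$ and $z(v^{ab}=v)$, which are thus equal to $\nu(v)$. The mean of $\nu_m(v)^2$ tends to $z(v^{ab}=v^{bb}=v)=\nu(v)^2$. So the mean of $(\nu_m(v)-\nu(v))^2$ tends to zero. □

In both applications, each player $b\ge2$ has $B^b=\{0,1\}$ and sends the signal $1$ with a constant probability $t^b$. Under any $z\in K^b$, his signal is then independent of all other coordinates. Player 1 estimates $t^b$ by

$$\bar t^b_m=\frac1m\sum_{i\le m}y_i(v^{bb}=1).$$

If $z\in\bigcap_aK^a$, Lemma 3.5 shows that, along any sequence of plays of player 1 generating $z$,

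$$\max_{\gamma n\le m\le n}|\bar t^b_m-t^b|\to0\qquad\text{for every }\gamma\in(0,1). \tag{6}$$

## 4. Convergence to Nash equilibria

**Theorem 4.1.** *Let $|M|=6^N2^{N-1}|S|$ and $\varepsilon>0$. To every player $a$ and every payoff function $U^a$ one can associate an $\varepsilon$-guarantee $K^a(U^a)$ such that, for every game $U$,*

$$\varnothing\ne\pi\Big(\bigcap_aK^a(U^a)\Big)\subset\mathrm{NE}(U).$$

### 4.1. Nested components

Interleave the binary expansions of the numbers $U^a(s)$, $s\in S$, writing $1=0.11\ldots$. This codes $U^a$ by a sequence $d^a\in\{0,1\}^{\mathbb N}$. Every profile $d=(d^a)_a$ of sequences codes a game $U(d)$.

Let $d|k$ be the *prefix* formed by the first $k$ digits of each $d^a$. For a prefix $p$ of length $k$, the set $\Gamma_p=\{U(d):d|k=p\}$ is a product of closed intervals. Its diameter tends to zero as $k\to\infty$.

The *inner distance* in a set $O\subset\Sigma$ is the infimum of the lengths of polygonal paths in $O$. Here $\Sigma$ is viewed as a convex subset of $\prod_a\mathbb R^{S^a}$.

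**Lemma 4.2.** *There are nonempty sets $O_p\subset\Sigma$, indexed by prefixes, such that:*

(i) $O_\varnothing=\Sigma$, *and* $O_{d|k+1}\subset O_{d|k}$;

(ii) *each $O_p$ has finite inner diameter;*

(iii) $\bigcap_k\overline{O_{d|k}}\subset\mathrm{NE}(U(d))$ *for every $d$.*

*Proof.* Let $f_U\colon\Sigma\to\Sigma$ be Nash's map [20]. It is jointly continuous in $U$ and its argument, and its fixed point set is $\mathrm{NE}(U)$. We use the fixed point index [12]. It assigns an integer to each relatively open subset of $\Sigma$ with no fixed point on its relative boundary. It equals $1$ on $\Sigma$. It is additive over disjoint open subsets that together contain all fixed points of the given set. It is invariant under homotopies with no fixed point on the boundary.

For $p$ of length $k\ge1$, let

$$E_p=\bigcup_{U\in\Gamma_p}\mathrm{NE}(U),\qquad V_p=\{\xi\in\Sigma:d(\xi,E_p)<2^{-k}\},$$

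and let $V_\varnothing=\Sigma$. The set $E_p$ is compact. Since $\Sigma$ is convex, the components of $V_p$ are relatively open and polygonally connected, and each meets $E_p$. Hence they are finite in number. Their boundaries miss $E_p$, so each has an index for $f_U$. This index is the same for all $U$ in the convex set $\Gamma_p$.

Suppose that $O_p$ is a component of $V_p$ with nonzero index, and let $p'$ extend $p$ by one step. Then $V_{p'}\subset V_p$. For $U\in\Gamma_{p'}$, the indices of the components of $V_{p'}$ contained in $O_p$ add up to the index of $O_p$. Take for $O_{p'}$ one with nonzero index. This gives (i).

For (ii), cover the compact set $E_p\cap O_p$ by finitely many open balls of radius $2^{-k}$ centered in it. Every point of $O_p$ is joined to a center by two segments in $O_p$, and any two centers are joined by a polygonal path in $O_p$.

Finally, a point of $\bigcap_k\overline{O_{d|k}}$ is a limit of equilibria of games tending to $U(d)$. This proves (iii). □

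### 4.2. A slowly moving target

Fix a point $o_p\in O_p$ for each $p$, and an initial point $\xi_1\in\Sigma$. Given arbitrary codes $d_1,d_2,\ldots$, define targets $\xi_n$ as follows. The *level* at stage $n$ is

$$k_n=\sup\{k:\xi_n\in O_{d_n|k}\}.$$

If $k_n=\infty$, put $\xi_{n+1}=\xi_n$. If $k_n=k<\infty$, let $h=1/((k+1)n)$. Take a polygonal path in $O_{d_n|k}$ from $\xi_n$ to $o_{d_n|k+1}$ whose length exceeds the inner distance by less than $h/2$. Obtain $\xi_{n+1}$ by travelling a length $h$ along this path, or to its end if it is shorter.

**Lemma 4.3.** *For every $k\ge1$ there is $C_k\ge1$ with the following property. If $d_m|k=p$ for all $m\in[n',n]$, then for all $m\in[C_kn',n]$,*

$$\xi_m\in O_p\qquad\text{and}\qquad\|\xi_{m+1}-\xi_m\|\le\frac1{(k+1)m}.$$

*Proof.* On $[n',n]$ the sequence $\min(k_m,k)$ is nondecreasing, because each step stays in the set of the current level. Let $D$ bound the inner diameters for the finitely many prefixes of length at most $k$.

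A step at level $j<k$ either reaches a higher level or reduces the inner distance to $o_{p|j+1}$ by at least $1/(2(j+1)m)$. Hence the sum of $1/m$ over the stages of $[n',n]$ with $k_m<k$ is at most $k(2kD+1)$. These stages form an initial segment, so $C_k=\exp(k(2kD+1)+1)$ will do. □

### 4.3. Proof of Theorem 4.1

*The rules.* Take $\Omega^a=\{0,1,2\}$, each status being its own index. Hypothesis 3.2 then holds. Take $B^1=S$ and $B^b=\{0,1\}$ for $b\ge2$. This gives the stated value of $|M|$.

Each player $a$ fixes a code $d^a$ of $U^a$. Player $b\ge2$ signals $1$ with probability

$$t^b=\sum_{i\ge1}2\,d^b(i)\,3^{-i},$$

a point of the Cantor set. His prescribed move at stage $n$ is the marginal on $S^b$ of the law of $v^{11}$ under $y_n$.

At stage $n$, player 1 takes for each $b\geq2$ a point of the Cantor set nearest to $\bar t^b_n$. The digits of these points, together with $d^1$, form a code $d_n$. These codes define targets $\xi_n$ as in §4.2. His signal at stage $n$ has the product law $\xi_n$, and his prescribed move is $\xi^1_n$.

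The rule of player $a$ involves no payoff function other than $U^a$. Its limit set $K^a(U^a)$ is an $\varepsilon$-guarantee by Lemma 3.3, so the intersection is nonempty. Let $z$ belong to it.

*Step 1: the target is asymptotically a single equilibrium.* Take a sequence of plays of player 1 generating $z$. We may assume that their final targets $\xi_n$ converge to some $\xi$.

Fix $k$ and $\gamma$. Two points of the Cantor set that differ in one of their first $k$ digits are at least $3^{-k}$ apart. By (6), far enough along the sequence, $d_m|k=d|k$ for all $m\in[\gamma n/(2C_k),n]$. Lemma 4.3 then gives $\xi_n\in O_{d|k}$ and

$$\max_{\gamma n\le m\le n}\|\xi_m-\xi_n\|\le\frac{1+\log(1/\gamma)}{k+1}.$$

Let $k\to\infty$ and then $\gamma\to0$. With Lemma 4.2(iii), we obtain

$$\xi\in\mathrm{NE}(U),\qquad\frac1n\sum_{m\le n}\|\xi_m-\xi\|\to0. \tag{7}$$

*Step 2: active players play $\xi$.* By (7), replacing $\xi_m$ by $\xi$ in all draws of player 1 changes $\zeta_n/n$ by $o(1)$. Hence, under $z$, the signal $v^{11}$ has law $\xi$ and is independent of all other coordinates.

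Lemma 3.5 now applies to this signal and to the plays of any $b\ge2$ generating $z$. It shows that the mean distance from the prescribed moves of $b$ to $\xi^b$ tends to zero. The same holds for player 1 by (7). Therefore, for every player $a$ and every message profile $\mathbf m\in A^a$,

$$z(s,\mathbf m)=\xi^a(s^a)\,z(s^{-a},\mathbf m)\qquad\forall s\in S. \tag{8}$$

*Step 3: everybody is active.* Let $A=\{c^{aa}\ne0\ \forall a\}$. By Lemma 3.4, each $A^a$ coincides $z$-a.s. with $A$. So (8) holds for all players at every $\mathbf m\in A$ with $z(\mathbf m)>0$. The conditional law of the moves given such an $\mathbf m$ is thus the product $\xi$.

The accounts are determined by the messages, so

$$r^a(z|_{A^a_j})=z(A^a_j)\,r^a(\xi)=0.$$

By (3), $z(c^{aa}=0)=0$ for all $a$. Hence $z(A)=1$ and $\pi z=\xi$. □

**Corollary 4.4.** *With the same $M$ and any $\varepsilon>0$, each player has a strategy that depends only on $U^a$ and $\bar z_n$ and has the following properties.*

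(i) *Against any opponents, $\limsup r^a(\bar z_n)\le\varepsilon$ a.s. and $\mathsf E\,r^a(\bar z_n)\le\varepsilon+O(n^{-1/2})$.*

(ii) *If all players use these strategies, then in every game and after every initial history, $d(\pi\bar z_n,\mathrm{NE}(U))\to0$ a.s.*

*The convergence in (ii) persists if some players switch to any other strategies that approach their sets.*

*Proof.* Combine Lemma 2.2, Property 1, and Theorem 4.1. □

**Remark 4.5.** Let $\hat r^a\ge r^a$ be defined like $r^a$, but with deviations $\varphi\colon\hat S^a\to S^a$ that may also depend on the player's own message. Theorem 4.1 holds for $\hat r^a$, with the same proof. Section 3 uses only the properties of $r^a$ listed in §2.1, and Step 3 conditions on the whole message profile.

## 5. Convergence to a prescribed correlated equilibrium

Partition the payoff space $[0,1]^S$ of each player into finitely many cells. A *selection* $F$ assigns a distribution on $S$ to each profile of cells. We write $F(U)$ for its value at the cells containing $U$. A constant map, equal to a given correlated equilibrium of a given game, is an example.

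**Theorem 5.1.** *There is a finite $M$, depending only on the move sets, with the following property. For every $\varepsilon>0$ and every selection $F$, there are $\varepsilon$-guarantees $K^a(U^a)$ such that, whenever $r^a(F(U))\le\varepsilon/4$ for all $a$,*

$$\|\pi z-F(U)\|\le\varepsilon\qquad\forall z\in\bigcap_aK^a(U^a).$$

*Proof.* The correlation is produced by time sharing.

*The rules.* Let $J=\{1,2\}^N$. For $b\ge2$, keep $\Omega^b=\{0,1,2\}$. A status of player 1 now consists of an index and a *table* $\theta\colon J\to S$. On $A^a$, player $a$ reads an index profile $c\in J$ and a table $\theta$ from his own message. His prescribed move is the $a$th coordinate of $\theta(c)$.

Label the cells of each $b\ge2$ by distinct numbers in $[0,1]$, and let $t^b$ be the label of the cell of $U^b$. The signal of player 1 is constant. At stage $m$, he takes the labels nearest to the $\bar t^b_m$, together with his own cell, and calls $F_m$ the resulting value of $F$.

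Let $\alpha_m(c)$ be the probability that his message at stage $m$ has index profile $c$, and let $\theta_m$ be his table. Put

$$D_n(c,s)=\sum_{m\le n}\alpha_m(c)\big(\mathbf 1_{\{\theta_m(c)=s\}}-F_m(s)\big).$$

Fix $\delta>0$, and define $m_0=0$ and $m_{i+1}=m_i+1+\lfloor\delta m_i\rfloor$. At the stages in $(m_i,m_{i+1}]$, player 1 uses a fixed table such that $\theta(c)$ minimizes $D_{m_i}(c,\cdot)$ for each $c$. Since $m_{i+1}\ge(1+\delta)m_i$, Hypothesis 3.2 holds. The limit sets are $\varepsilon$-guarantees by Lemma 3.3.

*The tables are balanced.* One has $\sum_sD_n(c,s)=0$. An entry of $D$ can increase only during a period in which it is selected, and it is nonpositive at the start of that period. Hence $D_n(c,s)\le\delta n+1$, and

$$\sum_{c,s}|D_n(c,s)|\le2^{N+1}|S|(\delta n+1). \tag{9}$$

*Conclusion.* Let $z\in\bigcap_aK^a(U^a)$ and $\eta=2^{N+1}|S|\delta$. By (6), along plays of player 1 generating $z$, one has $F_m=F(U)$ at all but a vanishing fraction of the stages. By Lemma 3.4, $z$-a.s. all players read the same $c$ and the same $\theta$. So the move profile is $\theta(c)$ when $c\in J$. Passing to the limit in (9) gives

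$$\sum_{c\in J}\big\|\pi(z|_c)-z(c)F(U)\big\|\le\eta, \tag{10}$$

where $c$ also denotes the event that the index profile equals $c$.

Each account is $z$-a.s. a union of such events, so

$$r^a(z|_{A^a_j})\le\frac\varepsilon4z(A^a_j)+\eta .$$

By (3), the index profile lies outside $J$ with probability at most $8N\eta/\varepsilon$. With (10), this gives $\|\pi z-F(U)\|\le\eta+16N\eta/\varepsilon$, which is at most $\varepsilon$ for $\delta$ small. □

**Corollary 5.2.** *With the same $M$ and any $\varepsilon>0$, there are $\varepsilon$-guarantees $K^a(U^a)$ with the following property. In every game, the players' average payoff at each point of $\bigcap_aK^a(U^a)$ is at least its maximum over correlated equilibria, minus $\varepsilon$.*

*Proof.* Use cells of diameter at most $\varepsilon/8$ in the sup norm. For each product of cells $\Gamma$, fix $U_0\in\Gamma$. Let $F$ maximize the average payoff of $U_0$ over the closure of the union of the sets of correlated equilibria of games in $\Gamma$. For $U\in\Gamma$, the regrets at $F$ are at most $\varepsilon/4$, and the average payoff at $F$ is at least the optimum minus $\varepsilon/4$. Passing from $F$ to $\pi z$ costs at most $\varepsilon/2$. □

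## 6. Limits of convex sets and of potentials

In §§6.1 and 6.2 the finite message set is arbitrary.

### 6.1. Convex guarantees

A correlated equilibrium $\mu$ is *strict* if each move $j$ of each player $a$ with $\mu(s^a=j)>0$ is the unique best reply to $\mu(\cdot\mid j)$. There are then $g,\gamma_0>0$ such that $j$ beats every other move by at least $g$ against any distribution within $2N\gamma_0$ of $\mu(\cdot\mid j)$.

**Proposition 6.1.** *Let $\mu$ be strict and $\varepsilon\le g\gamma_0$. If the $K^a$ are convex $\varepsilon$-guarantees, then some $z\in\bigcap_aK^a$ satisfies $\|\pi z-\mu\|\le2N\varepsilon/g$.*

*Proof.* Let $R^a(y)=\{x\in X^a:x\otimes y\in K^a\}$. This correspondence has convex values and a closed graph. Its values are nonempty because, against i.i.d. play of $y$, all accumulation points of $\bar z_n$ are a.s. of the form $x\otimes y$.

Put $\gamma=\varepsilon/g$. Consider families $(x^a_j)$, indexed by the pairs with $\mu(s^a=j)>0$, in which $x^a_j\in X^a$ gives the move $j$ probability at least $1-\gamma$. Set

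$$y^a_j=\sum_{s^{-a}}\mu(s^{-a}\mid j)\bigotimes_{b\ne a}x^b_{s^b}.$$

The marginal of $y^a_j$ on moves is within $2N\gamma$ of $\mu(\cdot\mid j)$. Thus every $x\in R^a(y^a_j)$ satisfies

$$g\,x(s^a\ne j)\le r^a(x\otimes y^a_j)\le\varepsilon .$$

Kakutani's theorem therefore gives a family with $x^a_j\in R^a(y^a_j)$ for all $a,j$. Let $z=\sum_s\mu(s)\bigotimes_bx^b_{s^b}$. For each $a$,

$$z=\sum_j\mu(s^a=j)\,x^a_j\otimes y^a_j\in K^a,$$

and $\|\pi z-\mu\|\le2N\gamma$. □

Consider Aumann's game [3], with rows $(6,6),(2,7)$ and $(7,2),(0,0)$, divided by $7$. The uniform distribution on its first three cells is strict and is not a product. So Theorems 4.1 and 5.1 fail for convex sets when $\varepsilon$ is small.

### 6.2. Guarantees defined by potentials

Say that $K^a$ *has a potential* if $K^a=\{z\in Z:Q^a(z)=0\}$ for a $\mathscr C^1$ function $Q^a\ge0$ such that

$$\forall z\in Z\setminus K^a\quad\exists x\in X^a\quad\forall y\in Y^a:\qquad\langle\nabla Q^a(z),x\otimes y-z\rangle<0. \tag{11}$$

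This is what Hypotheses 3.1 and 3.9 of BHS provide, together with an adapted strategy. No convexity is assumed.

**Proposition 6.2.** *If every $K^a$ has a potential, then $\bigcap_aK^a$ is connected. Suppose also that the $K^a$ are $\varepsilon$-guarantees, that $s$ is a strict pure equilibrium, and that $0<2\varepsilon\le g\gamma_0$, with the constants of $\mu=\delta_s$. Then some $z\in\bigcap_aK^a$ satisfies $\|\pi z-\delta_s\|\le4N\varepsilon/g$.*

*Proof.* Fix $\eta>0$. The inequality in (11) is open in $z$ and convex in $x$. A partition of unity thus gives a Lipschitz map $\phi^a\colon Z\to X^a$ satisfying it, with a uniform margin, on $\{Q^a\ge\eta\}$.

The equation $\dot z=\bigotimes_a\phi^a(z)-z$ defines a semiflow $\Phi$ on $Z$. The set $Z_\eta=\{Q^a\le\eta\ \forall a\}$ is positively invariant and contains $\Phi_T(Z)$ for $T$ large. The set $\Phi_T(Z)$ is connected, and each point of $Z_\eta$ is joined to it by its own orbit. So $Z_\eta$ is connected. Hence $\bigcap_aK^a=\bigcap_\eta Z_\eta$ is connected, as a decreasing intersection of compact connected sets.

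Next let $\rho^a$ be a continuous retraction of $X^a$ onto the mixed actions that give the move $s^a$ probability at least $1-2\varepsilon/g$. By Brouwer's theorem there is $(x^a)_a$ with

$$x^a=\phi^a(x^a\otimes y^a),\qquad y^a=\bigotimes_{b\ne a}\rho^b(x^b).$$

At $z=x^a\otimes y^a$, with $x=x^a$ and $y=y^a$, the scalar product in (11) vanishes. Hence $Q^a(x^a\otimes y^a)<\eta$. For $\eta$ small, this implies $r^a(x^a\otimes y^a)\le2\varepsilon$, and so $\rho^a(x^a)=x^a$. Thus $\bigotimes_ax^a\in Z_\eta$, and its marginal on $S$ is within $4N\varepsilon/g$ of $\delta_s$. Let $\eta\to0$. □

In a $2\times2$ coordination game, $\pi(\bigcap_aK^a)$ is therefore a connected set passing near both strict equilibria. For small $\varepsilon$, it satisfies the conclusion of neither Theorem 4.1 nor Theorem 5.1.

### 6.3. The role of messages and of $\varepsilon$

Both allowances are needed in Theorem 5.1.

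**Proposition 6.3.** (i) *In a $2\times2$ game without messages, any two sets approachable by players 1 and 2, respectively, have a product distribution in common.*

(ii) *For any finite message set, if the $K^a$ are $0$-guarantees, then $\delta_s\in\pi(\bigcap_aK^a)$ for every strict pure equilibrium $s$.*

*Proof.* (i) Let player 1 approach $K^1$. Let player 2 choose his first move independently at each stage $n\ge3$, with probability $(1+\sin\log\log n)/2$, and call this mixed move $y_n$. Since $\frac1n\sum_{m\le n}\|y_m-y_n\|\to0$, the martingale law of large numbers gives $\bar z_n-\bar x_n\otimes y_n\to0$ a.s., where $\bar x_n$ is the marginal of player 1.

The increments of $\bar z_n$ tend to zero, so its accumulation points form a compact connected subset of $K^1$. This subset lies in the square of product distributions and joins two opposite sides. Likewise, $K^2$ contains a compact connected subset of the square joining the other two sides. Two such sets meet.

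(ii) Let each player $a$ apply his approachability strategy to a fictitious history, in which the others' moves are replaced by $s^{-a}$ and their messages are unchanged. This is a play against some strategy of the opponents, so its empirical distribution tends to $K^a$. Zero regret forces the frequency of $s^a$ to tend to one, for every $a$. The real and fictitious empirical distributions then have the same accumulation points. These lie in every $K^a$ and have marginal $\delta_s$. □

## 7. Extension to continuous move sets

Let each $S^a$ now be a compact metric space without isolated points. Let the payoffs $U^a\colon S\to[0,1]$ be 1-Lipschitz for the maximum metric. There are no messages. Empirical distributions lie in $\Delta(S)$, equipped with the Wasserstein distance, and $r^a$ is defined with measurable deviations. After rescaling the metrics, this covers finite games with observed mixed moves, provided each player has at least two moves.

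**Theorem 7.1.** *In this setting, for every $\varepsilon>0$ there are $\varepsilon$-guarantees $K^a(U^a)$ such that each point of $\bigcap_aK^a(U^a)$ is within $\varepsilon$ of a mixed $\varepsilon$-Nash equilibrium.*

*Proof.* Nearby moves serve as messages. Let $\eta=\varepsilon/5$ and choose finite $\eta$-nets $S^a_0\subset S^a$. Let $M$ and $K^a_0$ be given by Theorem 4.1 and Remark 4.5 for the game restricted to the nets, with tolerance $\eta$.

Choose an injection $\iota^a\colon S^a_0\times M\to S^a$ with $d(\iota^a(s,m),s)<\eta$. To each $(s,m)$ associate the open ball of radius $2\eta$ around $s$, with all points of the range of $\iota^a$ other than $\iota^a(s,m)$ removed. These open sets cover $S^a$. A subordinate partition of unity is a continuous map $\kappa^a\colon S^a\to\Delta(S^a_0\times M)$ with $\kappa^a(\iota^a(s,m))=\delta_{(s,m)}$. Let $\kappa$ be the product kernel and put

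$$K^a=\{\mu\in\Delta(S):\ \mu(s^a\in\operatorname{range}\iota^a)=1,\ \kappa\mu\in K^a_0\}.$$

This set is closed. To approach it, player $a$ privately replaces each observed move $s^b$ by a draw from $\kappa^b(s^b)$, approaches $K^a_0$ in the resulting finite game, and plays through $\iota^a$. By the law of large numbers, the simulated empirical distribution differs by $o(1)$ a.s. from the image under $\kappa$ of the real one.

The kernel $\kappa$ displaces each move by less than $2\eta$, and deviations can be rounded to the net. Hence $r^a\le\eta+4\eta=\varepsilon$ on $K^a$.

A point $\mu$ of the intersection is the image under $\prod_a\iota^a$ of a point of $\bigcap_aK^a_0$. So $\mu$ is within $\eta$ of a Nash equilibrium of the game on the nets, which is an $\eta$-equilibrium of the full game. □

## 8. Concluding remarks

Correlated equilibrium is not the limit of what players can enforce separately. With a fixed finite alphabet and an arbitrarily small tolerance on regret, guarantees that hold against all opponents can force exact Nash equilibrium, or approximately any chosen correlated equilibrium. The obstructions of §6 come from convexity and from smooth potentials, and Blackwell's theorem requires neither.

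The results concern the empirical joint distribution, not stage-by-stage behavior. The sets $K^a$ are not claimed to be efficiently computable, and we do not address the players' incentives to adopt them. The rate $n^{-1/2}$ holds for the distance to each $K^a$, but we give no rate for the distance to their intersection.

Proposition 6.3 shows that messages and a positive $\varepsilon$ are needed for arbitrary selection. It leaves open whether they are needed in Theorem 4.1.

## References

[1] Arunachaleswaran, E. R., N. Collina, J. Schneider. 2024. Pareto-optimal algorithms for learning in games. arXiv:2402.09549.

[2] As Soulaimani, S., M. Quincampoix, S. Sorin. 2009. Repeated games and qualitative differential games: Approachability and comparison of strategies. *SIAM J. Control Optim.* **48** 2461–2479.

[3] Aumann, R. J. 1974. Subjectivity and correlation in randomized strategies. *J. Math. Econom.* **1** 67–96.

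[4] Benaïm, M., J. Hofbauer, S. Sorin. 2006. Stochastic approximations and differential inclusions, Part II: Applications. *Math. Oper. Res.* **31** 673–695.

[5] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

[6] Brattka, V., S. Le Roux, J. S. Miller, A. Pauly. 2019. Connected choice and the Brouwer fixed point theorem. *J. Math. Logic* **19** 1950004.

[7] Conitzer, V., T. Sandholm. 2007. AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. *Machine Learning* **67** 23–43.

[8] Foster, D. P., S. Hart. 2018. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games Econom. Behav.* **109** 271–293.

[9] Foster, D. P., R. Vohra. 1997. Calibrated learning and correlated equilibrium. *Games Econom. Behav.* **21** 40–55.

[10] Foster, D. P., H. P. Young. 2006. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoret. Econom.* **1** 341–367.

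[11] Germano, F., G. Lugosi. 2007. Global Nash convergence of Foster and Young's regret testing. *Games Econom. Behav.* **60** 135–154.

[12] Granas, A., J. Dugundji. 2003. *Fixed Point Theory*. Springer.

[13] Greenwald, A., A. Jafari. 2003. A general class of no-regret learning algorithms and game-theoretic equilibria. *Proc. 16th Conf. Learning Theory*, 2–12.

[14] Hart, S., Y. Mansour. 2010. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econom. Behav.* **69** 107–126.

[15] Hart, S., A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68** 1127–1150.

[16] Hart, S., A. Mas-Colell. 2003. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econom. Rev.* **93** 1830–1836.

[17] Kakade, S. M., D. P. Foster. 2008. Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* **74** 115–130.

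[18] Kohlberg, E., J.-F. Mertens. 1986. On the strategic stability of equilibria. *Econometrica* **54** 1003–1037.

[19] Milionis, J., C. Papadimitriou, G. Piliouras, K. Spendlove. 2023. An impossibility theorem in game dynamics. *Proc. Natl. Acad. Sci. USA* **120** e2305349120.

[20] Nash, J. 1951. Non-cooperative games. *Ann. Math.* **54** 286–295.

[21] Oakes, D. 1985. Self-calibrating priors do not exist. *J. Amer. Statist. Assoc.* **80** 339.

[22] Perchet, V. 2013. Approachability, regret and calibration: Implications and equivalences. arXiv:1301.2663.

[23] Spinat, X. 2002. A necessary and sufficient condition for approachability. *Math. Oper. Res.* **27** 31–44.
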